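# Which Schedules Make Direct Loss Minimization Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization trains a structured predictor with one of two perceptron-like rules. One moves away from worse outputs and the other moves toward better ones. Each has a learning rate $\eta_t$ and a loss-adjustment weight $\epsilon_t$, and as $\epsilon_t\to0$ both follow the gradient of the task loss. We ask whether the two rules are then interchangeable, and for which schedules each converges. Our main theorem concerns data in general position and arbitrary deterministic $\eta_t,\epsilon_t\to0$. The away-from-worse rule converges in direction to a local minimum, almost surely and from every start, if and only if $\sum_t\eta_t\epsilon_t=\infty$. No square-summability, monotonicity or rate of decay is needed. This settles a conjecture of McAllester, Hazan and Keshet. The statement becomes false if the weights are renormalized. It is also false for the toward-better rule: with $\eta_t=t^{-a}$, $\epsilon_t=t^{-b}$ and $0<b<a\le1-2b$, that rule almost surely turns into the plain perceptron after finitely many steps.

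## 1 Introduction

A structured predictor is judged by a task loss, and one would like to train it on that same loss. Let $\mathcal Y$ be a finite set of outputs and let $\phi(x,y)\in\mathbb R^d$ be a feature map, with $d\ge2$. A weight vector $w$ makes the prediction

$$y_w(x)=\operatorname*{argmax}_{\tilde y\in\mathcal Y}\ w^\top\phi(x,\tilde y).\tag{1}$$

For a loss $L$ and a random labeled example $(x,y)$, the quantity to be minimized is

$$R(w)=\mathbb E\left[L(y,y_w(x))\right].\tag{2}$$

It depends only on the direction of $w$.

McAllester, Hazan and Keshet [12] showed that $\nabla R$ can be estimated by comparing (1) with a prediction whose score is adjusted by $\pm\epsilon L$. The two signs give two training rules with the same limiting gradient. For the away-from-worse rule they conjectured convergence to a local optimum whenever $\eta_t,\epsilon_t\to0$ and $\sum_t\eta_t\epsilon_t=\infty$. In practice they preferred the toward-better rule.

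The conjecture places no condition on the accumulated noise, and ordinary stochastic gradient descent can wander forever when its steps decay slowly enough. We prove the conjecture nevertheless, in the sense of convergence in direction. We then show that the two rules are not interchangeable, even as $\epsilon_t\to0$. Both facts are explained by the norm of $w$, which has no effect on $R$ but controls the training dynamics.

## 2 Two Perceptron-Like Rules

We assume that $0=L(y,y)<L(y,y')\le1$ for $y'\ne y$, and that $\|\phi(x,y')-\phi(x,y'')\|\le D$ always. Ties are broken by a fixed order on $\mathcal Y$. For a sign $\sigma$ define

$$\hat y(w,\epsilon)=\operatorname*{argmax}_{\tilde y\in\mathcal Y}\ w^\top\phi(x,\tilde y)+\sigma\epsilon L(y,\tilde y),\qquad g(w,\epsilon)=\sigma\big(\phi(x,y_w(x))-\phi(x,\hat y(w,\epsilon))\big).\tag{3}$$

Training draws a fresh independent example at each step and sets

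$$w_{t+1}=w_t+\eta_tg_t,\qquad g_t=g(w_t,\epsilon_t).\tag{4}$$

The *away-from-worse* rule has $\sigma=+1$ and the *toward-better* rule has $\sigma=-1$. A *schedule* is a pair of deterministic positive sequences $\eta_t,\epsilon_t\to0$. We write $r_t=\|w_t\|$ and $u_t=w_t/r_t$. A run *converges* if $u_t$ is eventually defined and tends to a local minimum of $R$ on the unit sphere.

Previous analyses do not decide when this happens. The consistency theorem of [13] concerns global minimizers of a regularized ramp loss, rather than the iterates (4). Related binary rules with annealed parameters were studied experimentally in [5] and by methods of statistical physics in [8]. Song et al. [15] found that the toward-better rule performed poorly in their experiments, and pointed out its resemblance to the perceptron.

General stochastic approximation theory leaves three gaps. First, it needs the iterates to stay away from $0$ and $\infty$. Second, its usual noise hypotheses restrict how slowly the steps may decay [2]. Third, the classical results on avoiding saddles [3, 14] need persistent noise and suitably small bias. In (4) most updates are exactly zero, and the bias can be far larger than the accumulated noise. Recent counterexamples for stochastic subgradient methods show that neither convergence nor avoidance is automatic [9, 10].

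The closest idea is due to Arora, Li and Lyu [1]. They showed that norm growth tunes the learning rate for smooth scale-invariant losses, and bounded the smallest expected gradient along a run with a power-law schedule. Their updates are orthogonal to $w$. The update (4) has a radial component with sign $\sigma$, and this is what separates the two rules.

## 3 The Schedule Theorem

For a schedule define

$$\rho_t^3=1+\sum_{s<t}\eta_s\epsilon_s(\eta_s+\epsilon_s).$$

We write $r_t\asymp\rho_t$ for the event that $0<\liminf r_t/\rho_t\le\limsup r_t/\rho_t<\infty$.

**Theorem 1.** *Let the data be in general position, as defined below, and fix any schedule. The away-from-worse rule converges almost surely from every $w_0$ if and only if $\sum_t\eta_t\epsilon_t=\infty$. In that case $r_t\asymp\rho_t$ almost surely.*

The norm is nondecreasing under this rule. So when $\sum_t\eta_t\epsilon_t=\infty$, the vector $w_t$ itself has a limit exactly when $\rho_t$ is bounded.

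*General position* means the following, for the sign in use.

- **(G1)** For some $h_0>0$, throughout the region $w\neq0$, $0\le\epsilon\le h_0\|w\|$, the maximizer in (3) is almost surely unique. On this region $G(w,\epsilon)=\mathbb E[g]$, $\mathbb E[gg^\top]$ and $\mathbb E[L(y,\hat y)]$ are $C^\infty$ up to the boundary.
- **(G2)** For every unit vector $u$, the matrix $\Sigma(u)=\partial_\epsilon\mathbb E[gg^\top]\big|_{(u,0)}$ is positive definite on $u^\perp$. Also, the update at $w=0$ is not almost surely zero.
- **(G3)** The critical points of $R$ on the sphere are nondegenerate, and hence finite in number.

Section 3.1 verifies (G1) and (G2) for a class of structured models with arbitrary losses.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past, and $\Delta$ for the increment from time $t$ to $t+1$. The martingale facts we use can be found in [6]. Since $g(w,\epsilon)=g(w/\|w\|,\epsilon/\|w\|)$, it suffices to describe one step at a unit vector.

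**Lemma 1.** *For either sign, every unit $u$ and every $h>0$, with $g=g(u,h)$ and $\bar h=\min(1,h)$,*

$$0\le\sigma u^\top g\le h,\qquad \mathbb P(g\ne0)\le C\bar h,\qquad\mathbb E\|g\|^2\ge c\bar h,\qquad\sigma u^\top G(u,h)\ge c\bar h^2.\tag{5}$$

*As $h\to0$, uniformly in $u$,*

$$G(u,h)=-h\nabla R(u)+O(h^2),\qquad\nabla_wG(u,h)=-h\nabla^2R(u)+O(h^2).\tag{6}$$

*Proof.* Put $s(h)=u^\top\phi(x,\hat y(u,h))$ and $\ell(h)=\sigma L(y,\hat y(u,h))$. For $0\le h<h'$, optimality gives

$$h\,(\ell(h')-\ell(h))\le s(h)-s(h')\le h'(\ell(h')-\ell(h)).$$

Hence $\ell$ is nondecreasing, and $\sigma u^\top g=s(0)-s(h)$ is nondecreasing and lies in $[0,h]$.

By (G1), $\mathbb E[\ell(h)-\ell(0)]=A(u)h+O(h^2)$ for a smooth function $A$. If $g\neq0$, uniqueness of the maximizer gives $s(0)>s(h)$. Then $\ell(h)-\ell(0)\ge c$, because $L$ takes finitely many values. This proves the bound on $\mathbb P(g\ne0)$ and shows that $A\ge c\operatorname{tr}\Sigma\ge c$.

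For small $h$, (G2) gives $\mathbb E\|g\|^2\ge ch$. The displayed inequality, applied to $h/2$ and $h$, gives $\sigma u^\top G\ge Ah^2/4-O(h^3)$. For larger $h$ we use monotonicity of $\sigma u^\top g$ and the inequality $\mathbb E\|g\|^2\ge(u^\top G)^2$.

For (6) we follow the proof of the loss gradient theorem in [11]. Let $F(w,\epsilon)$ be the expected difference between the maximal scores in (3) and (1). Uniqueness and dominated convergence give $\nabla_wF=-\sigma G$ and $\partial_\epsilon F=\sigma\mathbb E[L(y,\hat y)]$. Equating mixed partials gives $\partial_\epsilon G(w,0)=-\nabla R(w)$. Since $G(w,0)=0$, Taylor's theorem yields (6). $\square$

We first consider the norm. We have $\Delta r_t^2=2\eta_tw_t^\top g_t+\eta_t^2\|g_t\|^2$. By (5) and the mean value theorem, for either sign,

$$|\Delta r_t^2|\le C\eta_t(\eta_t+\epsilon_t)\mathbf 1_{\{g_t\ne0\}},\qquad\mathbb E_t|\Delta r_t^2|\le\frac{C\Delta\rho_t^3}{r_t},\qquad\Delta r_t^3=\tfrac32\big(r_t+O(\eta_t)\big)\Delta r_t^2.\tag{7}$$

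**Lemma 2.** *Suppose that $\sigma=+1$ or that $\epsilon_t=o(\eta_t)$. Then $r_t\asymp\rho_t$ almost surely on the event $\liminf r_t>0$.*

*Proof.* Fix $\theta>0$ and a large $n$, and stop the run at the first $t\ge n$ with $r_t<\theta$. Before stopping, either hypothesis together with (5) gives $\mathbb E_t\Delta r_t^2\ge c\Delta\rho_t^3/r_t$. By (7),

$$c\Delta\rho_t^3\le\mathbb E_t\Delta r_t^3\le C\Delta\rho_t^3,\qquad\mathbb E_t(\Delta r_t^3)^2\le Cr_t\Delta\rho_t^3.$$

The stopped process therefore has $\mathbb E r_t^3\le C\rho_t^3$, and its martingale part $M_t$ has $\mathbb E(\Delta M_t)^2\le C\rho_t\Delta\rho_t^3$.

If $\rho_t$ is bounded, then $M_t$ converges and $r_t$ is bounded. Otherwise $\sum_t\Delta M_t/\rho_{t+1}^3$ is bounded in $L^2$, so $M_t=o(\rho_t^3)$ by Kronecker's lemma. In both cases $r_t\asymp\rho_t$ on runs that never stop. Now take a countable union over $\theta$ and $n$. $\square$

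Next we consider the direction. Define the deterministic quantities

$$\alpha_t=\eta_t/\rho_t,\qquad h_t=\epsilon_t/\rho_t,\qquad\gamma_t=\alpha_th_t.$$

When $r_t$ is of order $\rho_t$, the direction moves by order $\alpha_t$ with probability of order $h_t$. Thus $\gamma_t$ is the effective step size. If $\sum_t\eta_t\epsilon_t=\infty$, then

$$\sum_t\gamma_t=\infty\qquad\text{and}\qquad\sum_t\gamma_t\alpha_t^2\le C\sum_t\frac{\Delta\rho_t^3}{\rho_t^4}<\infty.\tag{8}$$

The first claim holds because $\rho_t^3\le1+C\sum_{s<t}\eta_s\epsilon_s$. The second follows by comparison with an integral, since $\rho_{t+1}/\rho_t$ is bounded. It is the noise condition missing from the conjecture, and the growth of the norm supplies it for every schedule.

We use the following consequence of [2, Proposition 4.1, Theorem 5.7 and Proposition 6.4]. Suppose unit vectors satisfy $u_{t+1}=u_t-\tilde\gamma_t\nabla R(u_t)+e_t$, with $0<\tilde\gamma_t\to0$ and $\sum_t\tilde\gamma_t=\infty$. Suppose also that, for each $T$,

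$$\sup\Big\{\big\|\textstyle\sum_{t=n}^ke_t\big\|:\ \sum_{t=n}^k\tilde\gamma_t\le T\Big\}\to0\quad\text{as }n\to\infty.$$

If $R$ has finitely many critical points on the sphere, then $u_t$ tends to one of them.

**Lemma 3.** *For either sign, if $\sum_t\eta_t\epsilon_t=\infty$, then almost surely on the event $r_t\asymp\rho_t$ the direction $u_t$ tends to a critical point.*

*Proof.* Fix $K$ and let $B_t$ be the event $\rho_t/K\le r_t\le K\rho_t$. On $B_t$, for large $t$,

$$\Delta u_t=\frac{\eta_t}{r_t}(I-u_tu_t^\top)g_t+O(\alpha_t^2)\mathbf 1_{\{g_t\neq0\}}.$$

By Lemma 1, $\mathbb E_t\Delta u_t=-\tilde\gamma_t\nabla R(u_t)+o(\gamma_t)$. Here $\tilde\gamma_t=\eta_t\epsilon_t/r_t^2$ is within a factor $K^2$ of $\gamma_t$. The martingale differences $n_t=(\Delta u_t-\mathbb E_t\Delta u_t)\mathbf 1_{B_t}$ satisfy $\mathbb E_t\|n_t\|^k\le C\alpha_t^kh_t$ for $k=2,4$.

Cut the large times into consecutive blocks, on each of which $1\le\sum\gamma_t\le2$. Within a block, the Burkholder–Rosenthal inequality and Cauchy–Schwarz give

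$$\mathbb E\max_k\Big\|\sum_{t\le k}n_t\Big\|^4\le C\Big(\sum\gamma_t\alpha_t\Big)^2+C\sum\gamma_t\alpha_t^3\le C\sum\gamma_t\alpha_t^2.$$

By (8) these bounds are summable over blocks, so the block maxima tend to zero almost surely. If $B_t$ holds for all large $t$, a late window with $\sum\tilde\gamma_t\le T$ meets boundedly many blocks. The quoted result then applies. $\square$

It remains to exclude saddles and maxima. The difficulty is the bias in (6), which displaces the unstable equilibrium as erratically as $\epsilon_t$ varies. We avoid locating that equilibrium by comparing two independent runs, in whose difference the common bias cancels. Two trajectories are also compared in [7], for gradient descent after an injected perturbation.

**Lemma 4.** *For either sign, suppose $\sum_t\eta_t\epsilon_t=\infty$, and let $u^\circ$ be a critical point that is not a local minimum. Then the event $\{r_t\asymp\rho_t,\ u_t\to u^\circ\}$ has probability zero.*

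*Proof.* Fix $K$, and for $0<\theta\le1$ let

$$\mathcal D_t=\big\{w:\ \rho_t/K\le\|w\|\le K\rho_t,\ \ \big\|w/\|w\|-u^\circ\big\|\le\theta\big\}.$$

We will find $\theta,p>0$ with the following property. For all large $n$ and all $w\in\mathcal D_n$, a run with $w_n=w$ has $w_t\notin\mathcal D_t$ for some $t>n$ with probability at least $p$. Lévy's zero-one law then shows that, for every $m$, the event of staying in $\mathcal D_t$ from time $m$ onward is null. This proves the lemma. Constants below may depend on $K$, but not on $n$ or $w$.

*Two runs.* Start independent runs $w_t,w'_t$ from $w$ at time $n$. Let $T$ be the first time that either is outside $\mathcal D_t$. All one-step estimates below are for $n\le t<T$.

The matrix $H=\nabla^2R(u^\circ)$ annihilates $u^\circ$ and, by (G3), has a negative eigenvalue. Let $\Pi$ be the orthogonal projection onto its negative eigenspaces, on which $H\preceq-\mu I$ for some $\mu>0$. Put $\xi_t=g_t-g'_t$ and $\zeta_t=\xi_t-\mathbb E_t\xi_t$. Lemma 1, (G2) and independence give

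$$\|\xi_t\|\le2D,\qquad\mathbb P_t(\xi_t\ne0)\le Ch_t,\qquad\mathbb E_t\|\Pi\xi_t\|^2\ge\mathbb E_t\|\Pi\zeta_t\|^2\ge ch_t,\tag{9}$$

with constants uniform over small $\theta$ and large $n$.

On the segment from $w_t'$ to $w_t$, norms lie in $[\rho_t/(2K),K\rho_t]$ and directions are within $\theta$ of $u^\circ$. Integrating $\nabla_wG$ along it and using (6), we get

$$\eta_t\mathbb E_t\xi_t=\gamma_t\big(-\beta_tH+O(\theta+h_t)\big)(w_t-w_t'),\qquad K^{-2}\le\beta_t\le4K^2.$$

Let $\lambda=\mu/(2K^2)$ and $\Gamma_t=\prod_{n\le i<t}(1-\lambda\gamma_i)$. For a scale $s>0$, to be chosen last, set $Z_t=s\Gamma_t(w_t-w_t')$ and $j_t=s\Gamma_{t+1}\eta_t$. Then $Z_n=0$ and

$$Z_{t+1}=(1-\lambda\gamma_t)Z_t+j_t\xi_t=(I+\gamma_tM_t)Z_t+j_t\zeta_t.\tag{10}$$

Here $M_t=M_t^0+O(\theta+h_t+\gamma_t)$, where $M_t^0=-\beta_tH-\lambda I$. The matrix $M^0_t$ is at least $\lambda$ on the range of $\Pi$ and at most $-\lambda$ on its kernel.

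Since $\log(\rho_{t+1}/\rho_t)\le\gamma_t(\alpha_t+h_t)=o(\gamma_t)$, we have

$$\Gamma_t\rho_t\le\rho_n\exp\Big(-\tfrac\lambda2\textstyle\sum_{n\le i<t}\gamma_i\Big).$$

It follows that $Z_t\to0$ on $\{T=\infty\}$. It also follows that $\sum_th_tj_t^2\le s^2\sum_t\gamma_t\alpha_t(\Gamma_t\rho_t)^2$ is finite.

Put $m_t=h_t\min(1,j_t^2)$ and $v=\sum_{t\ge n}m_t$. By (8), $\sum_th_t=\infty$. So $v$ increases continuously from $0$ to $\infty$ with $s$, and we may give $v$ any positive value.

*A test function.* For $0<\delta\le1/4$, choose a smooth $\psi$ with $0\le\psi'\le1$ that equals the identity on $[-\delta/4,1/4]$ and has $\psi'=0$ outside $[-\delta/2,1/2]$. Define

$$q(z)=\frac{\|\Pi z\|^2-\delta\|z\|^2}{1+\|z\|^2},\qquad f(z)=\psi(q(z)),\qquad N(z)=\frac{\|z\|^2}{1+\|z\|^2}.$$

Then $f(0)=0$ and $|f|\le1$. The first three derivatives of $f$ and $N$ are bounded, and $\|z\|\,\|\nabla f(z)\|\le2N(z)$. Since $\psi(a-b)\ge a/4-b$ for $a\in[0,1]$ and $b\ge0$,

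$$f(z)\ge\frac{\|\Pi z\|^2/4-\delta\|z\|^2}{1+\|z\|^2}.$$

By (9) we can therefore fix $\delta$ so small that

$$\mathbb E_tf(j\zeta_t)\ge cj^2h_t\quad(0<j\le1),\qquad\mathbb E_tf(j\xi_t)\ge ch_t\quad(j>1).\tag{11}$$

We have $\nabla q(z)=2(\Pi-(\delta+q)I)z/(1+\|z\|^2)$. Where $\psi'(q)\ne0$ we have $\delta/2\le\delta+q\le3/4$, so $\nabla q(z)^\top M_t^0z\ge\delta\lambda N(z)$ there. Hence every matrix $M$ with $\|M-M_t^0\|\le\delta\lambda/4$ satisfies

$$\nabla f(z)^\top Mz\ge\tfrac12\delta\lambda\,\psi'(q(z))\,N(z)\qquad\text{for all }z.\tag{12}$$

Fix $\theta$ small and take $n$ large, so that (12) applies to $M=M_t(I+a\gamma_tM_t)^{-1}$ for all $a\in[0,1]$.

*Drift estimates.* We claim that there is $\nu\in(0,1)$ such that, with $\nu,c,C$ independent of $s$:

1. $\mathbb E_t\Delta f(Z_t)\ge-Cm_t$ for every value of $Z_t$.
2. $\mathbb E_t\Delta f(Z_t)\ge c(\gamma_t\|Z_t\|^2+m_t)$ if $\|Z_t\|\le\nu$.
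3. $\mathbb E_t\Delta N(Z_t)\le C(\gamma_t\|Z_t\|^2+m_t)$ if $\|Z_t\|\le\nu$.

Suppose first that $j_t\le1$, and use the second form of (10). By (12), $f$ does not decrease along the segment from $Z_t$ to $(I+\gamma_tM_t)Z_t$. If $\|Z_t\|\le\nu$ and $\nu$ is small, then $\psi'=1$ along the segment and $f$ gains at least $c\gamma_t\|Z_t\|^2$. The noise then contributes $J((I+\gamma_tM_t)Z_t)$, where

$$J(z)=\mathbb E_tf(z+j_t\zeta_t)-f(z).$$

As $\zeta_t$ is centered, Taylor's theorem gives $|J|+\|\nabla J\|\le Cm_t$. By (11), $J(0)\ge cm_t$. This proves claims 1 and 2 for small $\nu$. The corresponding Taylor bounds for $N$ prove claim 3.

Suppose next that $j_t>1$, so that $m_t=h_t\ge\gamma_t$, and use the first form of (10). If $\xi_t=0$, then $|\Delta f|\le C\gamma_tN(Z_t)$ and $\Delta N\le0$. If $\xi_t\neq0$, then $|\Delta f-f(j_t\xi_t)|\le C\min(1,\|Z_t\|)$ and $\Delta N\le1$. By (9) and (11),

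$$\mathbb E_t\Delta f\ge ch_t-Ch_t\min(1,\|Z_t\|),\qquad\mathbb E_t\Delta N\le Ch_t.$$

All three claims follow.

*Conclusion.* Let $\tau$ be the first time that $\|Z_t\|>\nu$, and put

$$S=\mathbb E\sum_{n\le t<\min(\tau,T)}\big(\gamma_t\|Z_t\|^2+m_t\big).$$

This is finite by claim 2. Claim 3 gives $\mathbb P(\tau<T)\le CS$. Since $|f|\le1$ and $f(Z_t)\to0$ on $\{T=\infty\}$, claims 1 and 2 give

$$\mathbb P(T<\infty)\ \ge\ \lim_{t\to\infty}\mathbb Ef(Z_{\min(t,T)})\ \ge\ cS-Cv\,\mathbb P(\tau<T).$$

Choose $s$ so that $v$ equals a constant, independent of $n$ and $w$, small enough to make the right side at least $cS/2$. By the definition of $S$, we have $v\,\mathbb P(\tau=T=\infty)\le S$. Therefore

$$v\le S+v\,\mathbb P(\tau<T)+v\,\mathbb P(T<\infty)\le C\,\mathbb P(T<\infty).$$

The two runs have the same law, so each exits with probability at least $p=v/(2C)$. $\square$

We can now prove Theorem 1. Let $\sigma=+1$. The update direction at $w=0$ does not depend on $\epsilon$, so by (G2) the run almost surely leaves $0$. By (5) its norm never decreases. Lemma 2 then gives $r_t\asymp\rho_t$. If $\sum_t\eta_t\epsilon_t=\infty$, Lemmas 3 and 4 give convergence to a local minimum.

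Conversely, suppose the sum is finite. Then (5) gives $\mathbb E\sum_t\|\Delta w_t\|\le C\sum_t\eta_t\epsilon_t/r_0$. Take $w_0$ large and pointing in a noncritical direction. With probability close to one, $u_t$ stays in a closed neighborhood of $u_0$ that contains no critical point. This completes the proof of Theorem 1.

### 3.1 The General Position Assumption

Consider outputs assembled from $m$ parts, such as paths, matchings or alignments. Let $\mathcal Y\subseteq\{0,1\}^m$ have at least two elements. Let the rows of $x\in\mathbb R^{m\times d}$ be the features of the parts, and let $\phi(x,y)=x^\top y$. Suppose every label has positive probability. Suppose also that, given each label, $x$ has a smooth compactly supported density that is positive at $0$. We show that (G1) and (G2) hold for both signs and every loss allowed in Section 2.

Ties have probability zero. Given $y$, both predictions depend only on the part scores $s=xw$ and on $\epsilon$. Each expectation in (G1) is thus a finite sum of integrals $\int_{\epsilon Q}k(w,s)\,ds$. Here $Q$ is a fixed polyhedron and $k$ is smooth, with compact support in $s$ locally uniformly in $w\neq0$.

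Up to a null set, the indicator of $Q$ is a product of indicators $\chi_i=\mathbf 1_{\{\ell_i>0\}}$ of nonconstant affine functions $\ell_i$. If their linear parts are dependent, some nontrivial combination $\sum_i c_i\ell_i$ is a nonpositive constant. This gives the Varchenko–Gelfand relation [16]

$$\prod_{c_i>0}\chi_i\prod_{c_i<0}(1-\chi_i)=0\quad\text{almost everywhere}.$$

Expanding it rewrites the original product as a signed sum of shorter products. By induction we may assume that the linear parts are independent, so that $Q=s_0+V$ for a cone $V$. The integral then equals $\int_Vk(w,s+\epsilon s_0)\,ds$, which is smooth. This proves (G1).

For (G2), let $e\perp u$ be a unit vector. The pair $(xu,xe)$ has a density bounded below near $0$, and

$$e^\top g(u,h)=\pm(xe)^\top\big(\hat y(u,0)-\hat y(u,h)\big).$$

The label $y$ is a vertex of the convex hull of $\mathcal Y$, and an adjacent vertex has a different loss. Along the wall where these two vertices tie for the best score, the two predictions differ on a slab of width of order $h$. Hence $\mathbb E(e^\top g)^2\ge ch$. At $w=0$ the prediction is a fixed output $y_0$. The update there is almost surely nonzero if $y=y_0$ and $\sigma=+1$, or if $y\ne y_0$ and $\sigma=-1$.

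Condition (G3) is a separate assumption. For an example satisfying all three, take $m=1$ and the 0-1 loss. Give $x$ a smooth radial density that is positive at $0$ and supported inside the unit ball, and let $\mathbb P(y=1\mid x)=(1+x_1)/2$. Then $R(u)=1/2-cu_1$.

## 4 Extensions: The Toward-Better Rule and Normalization

Lemmas 3 and 4 hold for both signs, so the toward-better rule can fail only through its norm. Call a step a *perceptron step* if $\hat y(w_t,\epsilon_t)=y$ for every possible example. Such a step is the structured perceptron update [4],

$$w_{t+1}=w_t+\eta_t\big(\phi(x,y)-\phi(x,y_{w_t}(x))\big),$$

in which the loss does not appear. A run *collapses* if $w_t\to0$, all but finitely many of its steps are perceptron steps, and $u_t$ has no limit.

**Theorem 2.** *Consider the toward-better rule with data in general position and a schedule satisfying $\sum_t\eta_t\epsilon_t=\infty$.*

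*(i) If $\eta_t$ is nonincreasing and $\epsilon_t=o(\eta_t)$, the run converges almost surely from every start.*

*Now let $\eta_t\propto t^{-a}$ and $\epsilon_t\propto t^{-b}$ with $0<b<a$, and start at a time $t_0\geq1$.*

*(ii) If $a+2b\le1$, the run collapses almost surely from every start.*

*(iii) If $a+2b>1$, the probability of convergence tends to one as $\|w_{t_0}\|\to\infty$. From $w_{t_0}=0$, the probability of collapse tends to one as $t_0\to\infty$.*

For example, $\eta_t=t^{-3/5}$ and $\epsilon_t=t^{-1/5}$ satisfy $\sum_t\eta_t\epsilon_t=\infty$ and $\sum_t\eta_t^2<\infty$, and the bias vanishes. With this schedule one rule converges almost surely and the other collapses almost surely.

*Proof.* (i) By Lemmas 2–4, it suffices to show that $\liminf r_t>0$. Put $\bar h_t=\min(1,\epsilon_t/r_t)$, with $\bar h_t=1$ if $w_t=0$. For large $t$, (5), (7) and (G2) give

$$\mathbb E_t\Delta r_t^2\ge c\eta_t^2\bar h_t,\qquad\mathbb E_t(\Delta r_t^2)^2\le C\eta_t^4\bar h_t.$$

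For a large constant $K$ and $r_t\ge K\eta_t$, it follows that

$$\mathbb E_t\Delta(1/r_t)\le-c\eta_t^2\bar h_t/r_t^3+C\eta_t^4\bar h_t/r_t^5\le0.$$

While $r_t<4K\eta_t$, the process $r_t^2$ is bounded and has drift at least $c\eta_t\epsilon_t$. So after any time $n$ there is almost surely a first time $\tau$ with $r_\tau\ge4K\eta_\tau$. Since $\eta_t$ is nonincreasing, $1/r_t$ is then a supermartingale until $r_t$ falls below $K\eta_\tau$. By the maximal inequality, this happens with probability at most $1/4$. Thus $\mathbb P_n(\liminf r_t>0)\ge3/4$ for all large $n$, and Lévy's zero-one law finishes the argument.

(ii) Put $c_0=\min_{y'\ne y}L(y,y')/(2D)$. If $r_t\le c_0\epsilon_t$, the loss term in (3) outweighs every score difference, so the step is a perceptron step. In this region (5) also gives $u_t^\top\mathbb E_tg_t\le-c$ whenever $w_t\ne0$.

We first show that the region traps the run. Let $\omega_t=r_t/\eta_t$. We have

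$$r_{t+1}\le r_t+\eta_tu_t^\top g_t+\eta_t^2D^2/(2r_t).$$

Within the region, replacing the divisor $\eta_t$ by $\eta_{t+1}$ changes $\omega$ by $O(t^{a-b-1})=o(1)$. So for large $t$ the increments of $\omega_t$ are bounded, and their mean is at most $-c$ when $\omega_t$ exceeds a constant. For a small fixed $\delta>0$ it follows that $\mathbb E_t\Delta e^{\delta\omega_t}\le C$ in the region.

Suppose $r_n\le c_0\epsilon_n/2$ with $n$ large. By Markov's inequality, the probability that the first exit from the region occurs at time $t>n$ is at most

$$\big(e^{\delta\omega_n}+Ct\big)\,e^{-\delta c_0\epsilon_t/\eta_t}\le Ct\,e^{-ct^{a-b}}.\tag{13}$$

The sum of these bounds over $t>n$ tends to zero as $n\to\infty$.

Next we show that the run enters the region. While $r_t>c_0\epsilon_t/2$ and $t$ is large, (5) and (7) give $\mathbb E_t\Delta r_t^3\le-c\eta_t\epsilon_t^2$, because $\eta_t=o(\epsilon_t)$. If $a+2b\le1$, then $\sum_t\eta_t\epsilon_t^2=\infty$. As $r_t^3\ge0$, we must have $r_t\le c_0\epsilon_t/2$ infinitely often. By (13), almost surely $r_t\le c_0\epsilon_t$ for all large $t$.

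Finally, suppose such a run had $u_t\to u$. Then $u^\top\mathbb E_tg_t\le-c/2$ eventually. The martingale $\sum_{s<t}\eta_s(g_s-\mathbb E_sg_s)$ is almost surely $o(\sum_{s<t}\eta_s)$, and $\sum_s\eta_s=\infty$. Hence $u^\top w_t\to-\infty$, which contradicts $w_t\to0$.

(iii) The estimate (13) and the preceding paragraph did not use $a+2b\le1$. With $n=t_0$ they prove the statement about collapse.

If $a+2b>1$, then $\rho_t$ is bounded. Put $r=\|w_{t_0}\|$. By (7), the expected total variation of $r_t^2$ until $r_t$ leaves $[r/2,2r]$ is at most $C/r$. So the probability of ever leaving is $O(r^{-3})$. Runs that do not leave have $r_t\asymp\rho_t$, and they converge by Lemmas 3 and 4. $\square$

Since the norm causes the collapse, one might rescale $w_t$ to unit length after each step. Rescaling does not change the current predictor, but it removes the mechanism behind (8).

**Theorem 3.** *Let the data be in general position, take either sign, and replace (4) by $u_{t+1}=(u_t+\eta_tg_t)/\|u_t+\eta_tg_t\|$ with $g_t=g(u_t,\epsilon_t)$. There is a nonincreasing schedule with $\eta_t=\epsilon_t$ and $\sum_t\eta_t\epsilon_t=\infty$ for which, almost surely, $u_t$ does not tend to any critical point.*

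*Proof.* Let $u^\circ$ be a critical point and let $e\perp u^\circ$ be a unit vector. Consider $X=e^\top g(u,h)$ for $u$ in a small cap around $u^\circ$ and small $h$. We have $|X|\le D$, $\mathbb EX^2\ge ch$ and $\mathbb P(X\ne0)\le Ch$. By (6), $|\mathbb EX|/h$ can be made as small as we please. Therefore $\mathbb E\max(X,0)\ge ch$, and so $\mathbb P(X\ge c')\ge c'h$ for some $c'>0$.

Take $\eta=\epsilon=1/k$ with $k$ large. A step changes $e^\top u$ by $X/k+O(k^{-2})$. From anywhere in the cap, $e^\top u$ thus increases by at least $c/k$ with probability at least $c/k$. Hence there is $T_k\ge k^2$ such that the probability of spending $T_k$ consecutive steps in the cap is at most $k^{-2}$, from any start. One $T_k$ serves all of the finitely many critical points.

Hold $\eta_t=\epsilon_t=1/k$ for $T_k$ steps, for each large $k$ in turn. Then $\sum_t\eta_t\epsilon_t=\infty$. By the Borel–Cantelli lemma, the run is almost surely outside each cap infinitely often. $\square$

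## 5 Open Problems and Discussion

The loss gradient theorem describes the expected update to first order in $\epsilon$, and at that order the two rules agree. Their long-run behavior is decided by the second-order radial term. For the away-from-worse rule this term points outward, and the resulting growth of the norm damps the noise under every schedule. For the toward-better rule it points inward, and it can shrink the weights until the loss no longer affects the update.

Theorem 2 covers all power-law schedules with $a,b>0$, $a+b\le1$ and $a\ne b$. On the diagonal $a=b$ the two terms of $\Delta r_t^2$ have the same order, and we have not treated that case. Theorem 1 has no such exception. In particular it covers the schedule $\eta_t=\epsilon_t=t^{-1/2}$ suggested in [12].

The proof of Lemma 4 relies on both runs following the same schedule. It therefore does not apply when $\epsilon_t$ is chosen from the observed trajectory, and it would be interesting to know which adaptive choices still avoid saddles. Our results are also asymptotic and assume fresh examples. They give no rate of convergence and do not say which local minimum is reached.
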